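\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\NN{\mathbb N}
\def\ZZ{\mathbb Z}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\KK{\mathbb K}
\def\BB{\mathbb B}
\def\Sp{\mathbb S}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\gr}{gr}

\begin{document}
\title{Composite Functions with Polynomial Features: Differential Equations, Waring Rank, and Exact Rates of Ridge Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study composite functions $f\circ Q$, where $Q$ is a polynomial feature map whose gradients sweep out a cone of dimension $\nu$. We prove that every homogeneous equation $P=0$ of this cone yields a linear differential equation $P(\partial)^M(f\circ Q)=0$ that holds for all profiles $f$ at once. In particular, a form has vanishing Hessian if and only if a single nonzero differential operator with constant coefficients annihilates all its powers. This is a corrected version of Hesse's claim, valid in every dimension. We then determine what composite functions cost a shallow network. The derivatives of the $n$-th power of a polynomial span a space of dimension of exact order $n^\nu$, and the $n$-th power of a form has border Waring rank of exact order $n^{\nu-1}$. For profiles of any smoothness $r>0$, the error of approximation by sums of $N$ arbitrary ridge functions has exact order $N^{-r/(\nu-1)}$. It follows that, for a single feature, the rate proved for deep convolutional networks by Mao, Shi and Zhou is out of reach of ridge sums precisely when the feature depends on at least three linear forms.
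\end{abstract}

\section{Introduction}

A common explanation for the success of deep networks is that they compute a few nonlinear features of the data and then fit a function of these features. Mao, Shi and Zhou \cite{MSZ} made this precise for {\bf deep convolutional neural networks} (DCNNs). If $Q$ is a polynomial and $f$ is Lipschitz-$\alpha$, their network approximates $f\circ Q$ on the unit ball $\BB\subset\RR^d$ with error $O(N^{-\alpha})$ and $O(N)$ free parameters. Several features are treated in \cite{MSZ2}. Their benchmark for shallow models is the set of {\bf ridge sums}
\begin{equation}\label{SN}
{\mathcal S}_N=\Big\{\sum_{k=1}^N u_k(\theta_k\cdot x):\ u_k\in C(\RR),\ \theta_k\in\RR^d\Big\}.
\end{equation}
It contains every network with one hidden layer of width $N$, whatever its continuous activation functions and however large its weights. The comparison in \cite{MSZ} covers the one feature $Q(x)=|x|^2$, because the lower bound used there \cite{KLM2} rests on rotation invariance. How well do ridge sums approximate $f\circ Q$ for other features?

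One might expect the answer to depend only on the number of linear forms needed to write $Q$. It does not, and the reason goes back to Hesse. He claimed that a form (a homogeneous polynomial) whose Hessian determinant vanishes identically is annihilated by a nonzero directional derivative, so that one variable can be removed. Gordan and Noether \cite{GN} showed that this is true for $d\le4$ and false for $d\ge5$.

Our first aim is to prove that the claim becomes true in every dimension when derivatives of higher order are allowed and all powers of the form are considered together. More generally, algebraic relations among the gradients of polynomial features force all composite functions to solve the same linear differential equations with constant coefficients (Theorem \ref{pde}).

Our second aim is to find how many ridge functions are needed to reproduce a power $Q^n$ with arbitrary accuracy. For a form this is a question about border Waring rank. Theorem \ref{powers} gives the exact order in $n$ for every $Q$.

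Our last aim is to answer the question above. Theorem \ref{rates} gives the exact order of approximation by ${\mathcal S}_N$ for every polynomial feature map and every smoothness, and Theorem \ref{separation} identifies the features to which the separation of \cite{MSZ} extends.

All these results are governed by one integer. Throughout, $d\ge2$, $\KK$ is $\RR$ or $\CC$, the product $x\cdot y=\sum x_iy_i$ is bilinear, and $\partial=(\partial_1,\dots,\partial_d)$.

\begin{definition}\label{cone}
A feature map is a nonconstant polynomial map $Q=(Q_1,\dots,Q_m):\KK^d\to\KK^m$. Its gradient cone $\Gamma_Q$ is the image of
$$\gamma(x,\tau)=\sum_{i=1}^m\tau_i\nabla Q_i(x),\qquad x\in\KK^d,\ \tau\in\KK^m .$$
Its gradient dimension is the largest rank of the Jacobian matrix of $\gamma$,
\begin{equation}\label{nu}
\nu=\nu(Q)=\max_{x,\tau}\ \rank\Big[\ \sum_{i=1}^m\tau_i\nabla^2Q_i(x)\ \Big|\ \nabla Q_1(x)\ \cdots\ \nabla Q_m(x)\ \Big].
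\end{equation}
\end{definition}

We have $1\le\nu\le d$, and $\nu$ does not change when a real map is regarded as a complex one. For a single form of degree at least two, Euler's identity shows that $\nu$ is the generic rank of the Hessian matrix. Thus $\nu=d$ for $|x|^2$. In contrast,
\begin{equation}\label{example}
Q(x)=x_1+x_2x_d+x_3x_d^2+\dots+x_{d-1}x_d^{d-2},\qquad d\ge3,
\end{equation}
has $\nu=3$, since the first $d-1$ components of $\nabla Q$ depend on $x_d$ alone. Yet its partial derivatives are linearly independent, so no variable can be removed.

The proofs have two main ideas. For the upper bounds we reduce modulo primes. In characteristic $p$, the $p$-th power of $e^{-\Phi}P(\partial)e^{\Phi}$ is just multiplication by $P(\nabla\Phi)^p$, and the resulting nilpotence can be lifted to characteristic zero. This gives exact identities, so the singularities of $\Gamma_Q$ cause no loss in the rates. For the lower bound on the rates we test a ridge sum against polynomials that vanish at all its directions. This needs neither symmetry nor a bound on the individual terms.

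\section{Main Results}

The results below are proved in Sections \ref{secpde} to \ref{secfinal}. We write $A\asymp B$ if $cB\le A\le CB$. The positive constants $c,C$ may depend on $Q$ and on the class of profiles, but not on $n$, $N$ or the frequency $\lambda$ used later.

\subsection{Differential equations for composite functions}

Our first result converts nonlinear first order equations for polynomials into linear equations.

\begin{theorem}\label{pde}
{\rm(a)} Let $\Phi$ and $P$ be complex polynomials in $d$ variables. Then $P(\nabla\Phi)\equiv0$ if and only if $P(\partial)^ke^{\Phi}\equiv0$ for some $k\in\NN$.

{\rm(b)} For every feature map $Q$ there is an $M\in\NN$ such that the following are equivalent for every form $P$:
\begin{itemize}
\item[\rm(i)] $P$ vanishes on $\Gamma_Q$;
\item[\rm(ii)] $P(\partial)^M(f\circ Q)=0$ for every polynomial $f$.
\end{itemize}
If $Q$ is real, they are also equivalent to
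\begin{itemize}
\item[\rm(iii)] for every bounded continuous $f$ on $\RR^m$, the Fourier transform of $f\circ Q$ is supported in $\{\xi\in\RR^d:P(\xi)=0\}$.
\end{itemize}

{\rm(c)} Some nonzero differential operator with constant coefficients annihilates $f\circ Q$ for all polynomials $f$ if and only if $\nu(Q)<d$. In particular, a form of degree at least two has identically vanishing Hessian determinant if and only if one such operator annihilates all its powers.
\end{theorem}

The point of (ii) is that $M$ does not depend on $f$. Stationary phase suggests that a rapidly oscillating composite function has most of its spectrum near $\Gamma_Q$. By (iii), no bounded continuous profile produces any spectrum at all outside the Zariski closure of $\Gamma_Q$.

\subsection{Cost of representing powers}

For a polynomial $F$, let ${\mathcal D}(F)$ be the span of $F$ and all its partial derivatives. The border Waring rank of a form $F$ is the least $N$ such that $F$ is a limit of sums of $N$ powers of complex linear forms, each of degree $\deg F$.

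\begin{theorem}\label{powers}
Let $Q$ be a nonconstant complex polynomial, $\nu=\nu(Q)$ and $n\in\NN$.
\begin{itemize}
\item[\rm(a)] $\dim{\mathcal D}(Q^n)\asymp n^{\nu}$.
\item[\rm(b)] If $Q$ is a form, the border Waring rank of $Q^n$ is $\asymp n^{\nu-1}$.
\item[\rm(c)] If $Q$ is real, the least $N$ for which $Q^n$ lies in the closure of ${\mathcal S}_N$ in $C(\BB)$ is $\asymp n^{\nu-1}$.
\end{itemize}
\end{theorem}

A generic form of the same degree as $Q^n$ has border rank of order $n^{d-1}$. So the powers of a form with nonzero Hessian determinant are as expensive as generic forms up to a constant, and each unit of corank of the Hessian saves exactly one factor of $n$.

\subsection{Exact rates of approximating composite functions}

Let $Q$ be real and let $K\subset\RR^m$ be a closed cube containing $Q(\BB)$. For $r=k+\alpha$ with $k\in\ZZ_+$ and $0<\alpha\le1$, the norm $\|f\|_{C^r(K)}$ is the sum of the uniform norms of the derivatives of order at most $k$ and the Lipschitz-$\alpha$ seminorms of those of order $k$. Fix also a bounded open set $U\subset\CC^m$ containing $K$. We consider the following classes, with $f$ real on $K$:
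$${\mathcal F}^r_Q=\{f\circ Q:\|f\|_{C^r(K)}\le1\},\qquad
{\mathcal F}^\omega_Q=\{f\circ Q: f\ \hbox{is holomorphic and } |f|\le1\ \hbox{in } U\}.$$
Norms on $\BB$ are taken with respect to normalized Lebesgue measure, and
$$\dist_p({\mathcal F},{\mathcal S}_N)=\sup_{F\in{\mathcal F}}\ \inf_{g\in{\mathcal S}_N}\|F-g\|_{L_p(\BB)} .$$

\begin{theorem}\label{rates}
Let $Q:\RR^d\to\RR^m$ be a feature map, $r>0$ and $2\le p\le\infty$. If $\nu=1$, both classes are contained in ${\mathcal S}_1$. If $\nu\ge2$, then for all $N\in\NN$,
\begin{equation}\label{ratesmooth}
\dist_p({\mathcal F}^r_Q,{\mathcal S}_N)\asymp N^{-\frac r{\nu-1}}
\end{equation}
and
\begin{equation}\label{rateanalytic}
c\exp\big(-CN^{\frac1{\nu-1}}\big)\le\dist_p({\mathcal F}^\omega_Q,{\mathcal S}_N)\le C\exp\big(-cN^{\frac1{\nu-1}}\big).
\end{equation}
\end{theorem}

For smooth functions of $d$ variables with no further structure, the order is $N^{-r/(d-1)}$ \cite{Maiorov}. By Theorems \ref{pde} and \ref{rates}, ridge sums do better on ${\mathcal F}^r_Q$ if and only if the composite functions solve a common linear differential equation with constant coefficients. For the feature (\ref{example}) the order is $N^{-r/2}$ in every dimension.

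\subsection{Features that separate deep from shallow networks}

Let $m=1$ and $0<\alpha\le1$. By \cite[Theorem 1]{MSZ}, DCNNs with $O(N)$ free parameters approximate ${\mathcal F}^\alpha_Q$ uniformly with error $O(N^{-\alpha})$. Our last result says when ridge sums can match this.

\begin{theorem}\label{separation}
Let $Q$ be a nonconstant real polynomial and $0<\alpha\le1$. If $Q$ is a polynomial in at most two linear forms, then $\dist_\infty({\mathcal F}^\alpha_Q,{\mathcal S}_N)=O(N^{-\alpha})$. Otherwise $\nu\ge3$, and
$$\dist_\infty({\mathcal F}^\alpha_Q,{\mathcal S}_N)\ge cN^{-\alpha/2},\qquad N\in\NN .$$
\end{theorem}

In the second case, accuracy $\epsilon$ costs the DCNN $O(\epsilon^{-1/\alpha})$ free parameters, while every shallow network needs at least $c\,\epsilon^{-(\nu-1)/\alpha}$ neurons as $\epsilon\to0$.

\section{Comparisons and Discussion}

Maiorov's lower bound for Sobolev classes \cite{Maiorov} exploits the size of the class. That approach cannot give (\ref{ratesmooth}), since for a single feature ${\mathcal F}^r_Q$ is no larger than a class of univariate functions. The closest earlier work is that of Konovalov, Leviatan and Maiorov \cite{KLM1,KLM2}, who found the order $N^{-r/(d-1)}$ for radial classes. Their theorem underlies the separations in \cite{CLZ,MSZ}. Theorem \ref{rates} removes the symmetry assumption and shows that the exponent is in general decided by $\nu$ and not by $d$.

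A different line of work lets $d$ grow and proves exponential lower bounds for selected targets \cite{ES,VJOB,BGO}. From Eldan and Shamir \cite{ES} we take the principle that a function is hard for ridge sums when little of its Fourier energy lies near any one line. They apply it on $\RR^d$ with a specially chosen density. Lemma \ref{correlation} below gives a version on the ball. Its proof uses the orthogonal expansion of ridge functions (see Petrushev \cite{Petrushev}) and the device, familiar from lower bounds for cubature formulas, of squaring polynomials that vanish at the nodes. The passage from differential equations to ridge polynomials in Section \ref{secconstruct} is classical apolarity, as in \cite{LP}.

High powers of a polynomial are a standard illustration of the benefit of depth \cite{Poggio}. For quadratic forms, the order in Theorem \ref{powers} follows from work of Reznick \cite{Reznick}. Flavi, Jelisiejew and Micha{\l}ek \cite{FJM} characterize the polynomials for which $\dim{\mathcal D}(Q^n)$ is as large as $\dim{\mathcal D}(Q)$ allows, and ask in their Question 1.17 which sequences $(\dim{\mathcal D}(Q^n))_n$ occur in general. Theorem \ref{powers}(a) determines the order of growth of every such sequence, though not its individual terms. Vanishing Hessians have been linked to gaps between different notions of rank of a fixed form in \cite{HMV,DG}. Our lower bound for $\dim{\mathcal D}(Q^n)$ is an elementary variant of the peak section method of complex geometry \cite{Tian}.

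The ingredients of Theorem \ref{pde}(a) come from the theory of ${\mathcal D}$-modules. They are the formula for $p$-curvature \cite{Katz}, the principle that reduction modulo $p$ attaches the graph of $\nabla\Phi$ to $e^\Phi$ \cite{Kontsevich}, and Quillen's use of generic freeness for filtered modules \cite{Quillen}. Part (a) may also be accessible through the theory of tame polynomials \cite{Broughton}. We are not aware of an earlier statement of it, or of its application to Hesse's problem, Waring rank or approximation.

Several questions remain. Our proof gives no explicit bound on $M$, and hence none on the constants in the upper bounds. We do not know whether $M=1$ always suffices. If it does, Theorem \ref{powers}(b) holds for the ordinary Waring rank too. We do not treat $p<2$. Finally, the lower bounds apply to every fixed continuous activation function, but the upper bounds use the freedom to choose the functions $u_k$ in (\ref{SN}).

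\section{Deriving the Differential Equations}\label{secpde}

We use three standard results of commutative algebra \cite[Theorems 4.19, 14.4 and 3.14]{Eisenbud}.
\begin{itemize}
\item {\it Nullstellensatz.} If $A$ is a domain finitely generated as a ring, then $A/{\mathfrak m}$ is finite for every maximal ideal ${\mathfrak m}$, and the intersection of the maximal ideals is zero.
\item {\it Generic freeness.} Let $A$ be a Noetherian domain and $V$ a finitely generated module over a finitely generated commutative $A$-algebra. Then $V[1/a]$ is free over $A[1/a]$ for some nonzero $a\in A$.
\item {\it Zariski--Nagata theorem.} Let $I\subset\CC[\xi]$ be a prime ideal. If $\partial^\beta P\in I$ for all $|\beta|<M$, then $RP\in I^M$ for some $R\notin I$.
\end{itemize}

\subsection{Reducing modulo primes}

For a polynomial $\Phi$, define commuting operators on polynomials by
$$D_iu=\partial_iu+(\partial_i\Phi)u,\qquad i=1,\dots,d.$$
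Over $\CC$ they satisfy $P(\partial)(ue^\Phi)=(P(D)u)e^\Phi$. Thus the following lemma contains Theorem \ref{pde}(a).

\begin{lemma}\label{key}
Let $\Phi$ and $P$ be polynomials in $d$ variables over a field of characteristic zero. Then $P(\nabla\Phi)=0$ if and only if $P(D)^k1=0$ for some $k\in\NN$.
\end{lemma}

\begin{proof}
Let $A$ be any finitely generated subring of the field that contains the coefficients of $\Phi$ and $P$. Let ${\mathfrak m}$ be a maximal ideal of $A$, and $p>0$ the characteristic of $A/{\mathfrak m}$. On $(A/{\mathfrak m})[x]$ we have $\partial_i^p=0$, and Jacobson's formula (see \cite[Section 7.1]{Katz}) states that
$$(\partial_i+v)^p=\partial_i^p+v^p+(\partial_i^{p-1}v)$$
for every polynomial $v$, acting by multiplication. With $v=\partial_i\Phi$ the last term is $\partial_i^p\Phi=0$, so $D_i^p=(\partial_i\Phi)^p$. The $p$-th power is additive on commuting operators. Hence
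\begin{equation}\label{modp}
P(D)^p=P(\nabla\Phi)^p\qquad\hbox{as operators on }(A/{\mathfrak m})[x].
\end{equation}

If $P(D)^k1=0$, then (\ref{modp}) gives $P(\nabla\Phi)^{pk}=0$ modulo every ${\mathfrak m}$. So the coefficients of $P(\nabla\Phi)$ lie in every maximal ideal, and they vanish.

Conversely, suppose $P(\nabla\Phi)=0$. Make $E=A[x]$ a module over $A[\xi]$ by letting $\xi_i$ act as $D_i$, and let $E_P$ be its localization at the powers of $P$. It suffices to show that $E_P=0$, because then a power of $P$ annihilates $1\in E$. By (\ref{modp}), $P$ is nilpotent on $E/{\mathfrak m}E$, so
\begin{equation}\label{fibres}
E_P/{\mathfrak m}E_P=(E/{\mathfrak m}E)_P=0\qquad\hbox{for every maximal ideal }{\mathfrak m}.
\end{equation}

We now show that $E_P$ becomes free over $A$ after one element of $A$ is inverted. Let $E_k$ be the $A[\xi]$-submodule of $E$ generated by the monomials $x^\beta$ with $|\beta|\le k$, and let $E_{-1}=0$. These submodules exhaust $E$. For $R\in A[\xi]$ we have
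$$x_iR(D)=R(D)x_i-(\partial_iR)(D).$$
Hence multiplication by $x_i$ maps $E_k$ into $E_{k+1}$, and the induced operators $X_i$ on $\gr E=\bigoplus_kE_k/E_{k-1}$ commute with each other and with all $\xi_j$. So $\gr E$ is a module over the commutative ring $A[\xi,X]$, and it is generated by the class of $1$. Therefore
$$(\gr E)_P=\bigoplus_{k\ge0}(E_k)_P/(E_{k-1})_P$$
is finitely generated over $A[\xi,X,1/P]$. By generic freeness it becomes free over $A[1/a]$ after inverting some $a\ne0$.

Replace $A$ by $A[1/a]$. This ring is again finitely generated, so (\ref{fibres}) still holds. Each $(E_k)_P/(E_{k-1})_P$ is now a direct summand of a free $A$-module, hence projective. The filtration of $E_P$ therefore splits over $A$, and $E_P\cong(\gr E)_P$ is a free $A$-module. By (\ref{fibres}) its rank is zero.
\end{proof}

\subsection{Passing to feature maps}

Fix a feature map $Q$. From now on the operators $D_i$ are formed with $\Phi=\tau\cdot Q$ and act on $\CC[x,\tau]$, so that $D_i=\partial_i+\gamma_i$. Consider the ideals
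$$I=\{P\in\CC[\xi]:P(\gamma(x,\tau))\equiv0\},\qquad J=\{P\in\CC[\xi]:P(D)1=0\}.$$
The first consists of the polynomials vanishing on $\Gamma_Q$. It is homogeneous because $\Gamma_Q$ is a cone, and prime because $\CC[\xi]/I\cong\CC[\gamma_1,\dots,\gamma_d]$ is a domain. By the Jacobian criterion this domain has transcendence degree $\nu$, hence Krull dimension $\nu$. So the dimension $h(n)$ of the space of forms of degree $n$ modulo $I$ satisfies
\begin{equation}\label{hilbert}
h(n)\le Cn^{\nu-1},\qquad n\in\NN .
\end{equation}
As for the second ideal, $P\in J$ means that $P(\partial)e^{\tau\cdot Q}=0$ for all $\tau$. Expanding in powers of $\tau$ shows that
\begin{equation}\label{Jmeaning}
P\in J\quad\Longleftrightarrow\quad P(\partial)(f\circ Q)=0\ \hbox{ for every polynomial } f .
\end{equation}

\begin{lemma}\label{ideals}
There is an $M\in\NN$ with the following properties.
\begin{itemize}
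\item[\rm(a)] $I^M\subset J$.
\item[\rm(b)] The homogeneous part of highest degree of any nonzero $R\in J$ belongs to $I$.
\item[\rm(c)] If $P$ is a form and $\partial^\beta P\in I$ for all $|\beta|<M$, then $P\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $P_1,\dots,P_s$ generate $I$. Lemma \ref{key} over the field $\CC(\tau)$ gives $P_i^{k_i}\in J$ for some $k_i$. Then (a) holds with $M=k_1+\dots+k_s$.

Let $0\ne R\in\CC[\xi]$ have highest homogeneous part $R^*$, and let $0\ne u\in\CC[x,\tau]$ have part $u^*$ of highest degree in $\tau$. Multiplication by $\gamma_i$ raises the degree in $\tau$ by one, and $\partial_i$ does not raise it. So the part of $R(D)u$ of degree $\deg R+\deg_\tau u$ in $\tau$ is $R^*(\gamma)u^*$. Consequently $R(D)$ is injective whenever $R^*\notin I$. This proves (b).

For $P$ as in (c), the Zariski--Nagata theorem gives $R\notin I$ with $RP\in I^M$. Since $P$ and $I^M$ are homogeneous, we may replace $R$ by one of its homogeneous parts that is not in $I$. By (a), $R(D)\big(P(D)1\big)=0$. As $R(D)$ is injective, $P\in J$.
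\end{proof}

\begin{proof}[Proof of Theorem \ref{pde}]
Part (a) is Lemma \ref{key}. In part (b), (i) and (ii) are equivalent by (\ref{Jmeaning}), Lemma \ref{ideals}(a),(b) and the primality of $I$. The same facts show that $J\ne0$ if and only if $I\ne0$, that is, if and only if $\nu<d$. This is part (c).

Now let $Q$ be real and assume (ii). A bounded continuous $f$ is a locally uniform limit of polynomials, so $F=f\circ Q$ satisfies $P(\partial)^MF=0$ as a distribution. Since $F$ is bounded, we may take Fourier transforms and get $P(i\xi)^M\widehat F=0$. As $P$ is homogeneous, (iii) follows.

Assume (iii), and fix real $x,\tau$. For $\lambda>0$ the function
$$y\mapsto\exp\big(i\lambda\,\tau\cdot[Q(x+y/\lambda)-Q(x)]\big)$$
is obtained from a bounded composite function by a translation and a dilation. So its Fourier transform is supported in the closed cone $\{P=0\}$. As $\lambda\to\infty$ it converges boundedly to $e^{i\gamma(x,\tau)\cdot y}$, whose Fourier transform is a point mass at $\gamma(x,\tau)$. Hence $P(\gamma(x,\tau))=0$, which is (i).
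\end{proof}

\section{Constructing Ridge Sums}\label{secconstruct}

A ridge polynomial is a function $u(\theta\cdot x)$ with $u$ a univariate polynomial. Let $q$ be the largest degree of a component of $Q$.

\begin{lemma}\label{construction}
Let $Q$ be a feature map over $\KK$. For every polynomial $f$ over $\KK$ of degree at most $n\in\NN$, the polynomial $f\circ Q$ is a coefficientwise limit of sums of at most $Cn^{\nu-1}$ ridge polynomials over $\KK$ of degree at most $qn$. The constant $C$ depends only on $Q$.
\end{lemma}

\begin{proof}
Put $L=h(qn)$. Evaluations at points of $\Gamma_Q$ separate the forms of degree $qn$ modulo $I$. So there are $\theta_1,\dots,\theta_L\in\Gamma_Q$ such that every form of degree $qn$ vanishing at these points belongs to $I$. The same then holds for forms of any degree $j\le qn$: multiply by $\xi_i^{qn-j}$ for some $\xi_i\notin I$ and use that $I$ is prime.

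Fix $0\le j\le qn$. The pairing $(P,G)\mapsto P(\partial)G$ is nondegenerate on forms of degree $j$, and $P(\partial)(\theta\cdot x)^j=j!\,P(\theta)$. Differentiation in $\theta$ gives
$$P(\partial)\,\partial_\theta^\beta(\theta\cdot x)^j=j!\,(\partial^\beta P)(\theta).$$
Let $U_j$ be the span of the forms $\partial_\theta^\beta(\theta\cdot x)^j|_{\theta=\theta_l}$ with $l\le L$ and $|\beta|<M$, where $M$ is taken from Lemma \ref{ideals}.

Suppose a form $P$ of degree $j$ annihilates $U_j$. Then each $\partial^\beta P$ with $|\beta|<M$ vanishes at all $\theta_l$, and so belongs to $I$. By Lemma \ref{ideals}(c) and (\ref{Jmeaning}), $P(\partial)(f\circ Q)=0$. Evaluating at $x=0$ shows that $P$ annihilates the homogeneous part of degree $j$ of $f\circ Q$. By duality this part lies in $U_j$. Summing over $j$, we obtain univariate polynomials $u_{l,\beta}$ of degree at most $qn$ with
\begin{equation}\label{representation}
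f(Q(x))=\sum_{l=1}^L\ \sum_{|\beta|<M}\partial_\theta^\beta\big[u_{l,\beta}(\theta\cdot x)\big]\Big|_{\theta=\theta_l}.
\end{equation}
If $\KK=\RR$, the $\theta_l$ are real and we may replace the $u_{l,\beta}$ by their real parts.

Replace each derivative in (\ref{representation}) by a forward difference quotient with step $\epsilon$. The result converges to $f\circ Q$ as $\epsilon\to0$. It is a sum of ridge polynomials with directions $\theta_l+\epsilon\beta$, where $l\le L$ and $|\beta|<M$. By (\ref{hilbert}) there are at most $M^dh(qn)\le Cn^{\nu-1}$ such directions.
\end{proof}

\section{Bounding Ridge Sums from Below}\label{seclower}

In this section $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the complex space $L_2(\BB)$. The unit sphere $\Sp$ also carries its normalized measure. For $G\in L_2(\BB)$, its largest correlation with one ridge function is
$$\varrho(G)=\sup\big\{|\langle G,v\rangle|:\ v(x)=u(\theta\cdot x),\ \theta\in\Sp,\ \|v\|\le1\big\}.$$

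\subsection{Bounding correlations with ridge sums}

Let ${\mathcal V}_n$ be the space of polynomials of degree at most $n$ that are orthogonal on $\BB$ to those of lower degree. Write $G_n$ for the orthogonal projection of $G$ onto ${\mathcal V}_n$. Let ${\mathcal E}_n$ be the space of restrictions to $\Sp$ of forms of degree $n$. It is the sum of the spaces of spherical harmonics of degrees $n,n-2,\dots$. Both ${\mathcal V}_n$ and ${\mathcal E}_n$ have dimension $e_n=\binom{n+d-1}{d-1}$.

Put $a_n=d/(2n+d)$. Define the Gegenbauer polynomials by $\sum_nC_n(t)z^n=(1-2tz+z^2)^{-d/2}$, and let $C_{n,\theta}(x)=C_n(\theta\cdot x)$ for $\theta\in\Sp$. Comparison with the Poisson kernel shows that $C_n(\theta\cdot\eta)$ is the reproducing kernel of ${\mathcal E}_n\subset L_2(\Sp)$. The next lemma is known (see \cite{Petrushev}), and we include a proof to fix the normalization.

\begin{lemma}\label{ball}
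{\rm(a)} The functions $C_{n,\theta}$ span ${\mathcal V}_n$, restriction to $\Sp$ is a bijection from ${\mathcal V}_n$ onto ${\mathcal E}_n$, and $\langle F,G\rangle=\sum_na_n\int_{\Sp}F_n\overline{G_n}$.

{\rm(b)} If $v(x)=u(\theta\cdot x)$ is in $L_2(\BB)$ and $\theta\in\Sp$, then $v_n$ is a multiple of $C_{n,\theta}$.

{\rm(c)} $\sum_n a_ne_n^{-1}|G_n(\theta)|^2\le\varrho(G)^2$ for every $\theta\in\Sp$.
\end{lemma}

\begin{proof}
On $\BB$ the variable $t=\theta\cdot x$ has density proportional to $(1-t^2)^{(d-1)/2}$. The $C_n$ are the orthogonal polynomials for this density, with $C_n(1)=e_n$ and mean square $a_ne_n$. The average of a polynomial $P$ over the slice $\{x\in\BB:\theta\cdot x=t\}$ is a polynomial in $t$ of degree at most $\deg P$, and it equals $P(\theta)$ at $t=1$. It follows that $C_{n,\theta}\in{\mathcal V}_n$, and expanding $u$ in the $C_n$ gives (b). It also follows that for $P\in{\mathcal V}_n$ the slice average is $P(\theta)C_n(t)/e_n$. Hence
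\begin{equation}\label{reproduce}
\langle P,C_{n,\theta}\rangle=a_nP(\theta),\qquad P\in{\mathcal V}_n .
\end{equation}
The restrictions of the $C_{n,\theta}$ span ${\mathcal E}_n$, so the first two claims of (a) follow by comparing dimensions. By (\ref{reproduce}), $\langle C_{n,\eta},C_{n,\theta}\rangle=a_nC_n(\theta\cdot\eta)=a_n\int_\Sp C_{n,\eta}C_{n,\theta}$, which gives the third. Again by (\ref{reproduce}), the sum in (c) is the squared norm of the projection of $G$ onto the ridge functions with direction $\theta$.
\end{proof}

For $j\in\NN$ let
$${\mathcal W}_j=\bigoplus_{n=2j}^{8j}\big\{P\in{\mathcal V}_n:\ P|_\Sp\in{\mathcal E}_{n-2j}\big\}.$$
Against functions close to ${\mathcal W}_j$, a ridge sum behaves as if its terms were orthogonal, however much they cancel.

\begin{lemma}\label{correlation}
For all $j,N\in\NN$, $g\in{\mathcal S}_N$ and $G\in L_2(\BB)$,
$$|\langle g,G\rangle|\le\|g\|\Big(8^{\frac{d-1}2}\sqrt N\,\varrho(G)+2\dist(G,{\mathcal W}_j)\Big).$$
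\end{lemma}

\begin{proof}
We may take the directions $\theta_1,\dots,\theta_N$ of $g$ in $\Sp$. Choose a real orthonormal basis $Y_1,\dots,Y_{e_j}$ of ${\mathcal E}_j$ such that every $Y_i$ with $i>N$ vanishes at all these directions. Since $\sum_iY_i^2=C_j(1)=e_j$ on $\Sp$, the function $w=e_j^{-1}\sum_{i\le N}Y_i^2$ satisfies
$$0\le w\le1,\qquad\int_\Sp w\le N/e_j .$$
For $Y\in{\mathcal E}_{n-2j}$, the function $(1-w)\overline Y=e_j^{-1}\sum_{i>N}Y_i^2\overline Y$ belongs to ${\mathcal E}_n$ and vanishes at every $\theta_k$. By Lemma \ref{ball}(b), $g_n$ is a combination of the reproducing kernels at these points. So $\int_\Sp g_n(1-w)\overline Y=0$.

Write $G=G'+G''$, where $G'$ is the projection of $G$ onto ${\mathcal W}_j$. By the last identity and Lemma \ref{ball}(a),
$$\langle g,G'\rangle=\sum_{n\le8j}a_n\int_\Sp g_n\,w\,\overline{G_n-G''_n}.$$
The Cauchy--Schwarz inequality and $w^2\le w\le1$ give
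$$|\langle g,G'\rangle|\le\|g\|\Big(\int_\Sp w\sum_{n\le8j}a_n|G_n|^2\Big)^{1/2}+\|g\|\,\|G''\| .$$
By Lemma \ref{ball}(c), the integral is at most $(N/e_j)\,e_{8j}\,\varrho(G)^2\le8^{d-1}N\varrho(G)^2$. Adding $|\langle g,G''\rangle|\le\|g\|\,\|G''\|$ finishes the proof.
\end{proof}

\subsection{Testing oscillating functions}

\begin{lemma}\label{oscillating}
Let $\Phi$ be a real smooth function on $\BB$ with $|\nabla\Phi(0)|=1$ and $\rank\nabla^2\Phi(0)\ge\nu\ge1$. There are $\delta,c,\lambda_0>0$ such that
$$\|\cos(\lambda\Phi)-g\|\ge\delta$$
whenever $\lambda\in4\NN$, $\lambda\ge\lambda_0$, $N\le c\lambda^{\nu-1}$ and $g\in{\mathcal S}_N$.
\end{lemma}

\begin{proof}
After a rotation, write $x=(y,z)\in\RR^\nu\times\RR^{d-\nu}$ with $\nabla_y^2\Phi(0)$ invertible. Put
$$b_1=|\nabla\Phi|^2-(x\cdot\nabla\Phi)^2-1,\qquad b_2=|x|^2|\nabla\Phi|^2-(x\cdot\nabla\Phi)^2 .$$
Choose a ball about $0$ of radius at most $1/2$ on which $|b_1|,|b_2|\le1/100$, $|\nabla\Phi|\le2$ and
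\begin{equation}\label{nondegenerate}
|\nabla_y\Phi(y',z)-\nabla_y\Phi(y,z)|\ge c|y'-y| .
\end{equation}
Fix a nonzero smooth function $0\le\chi\le1$ supported in this ball, and set $G=\chi e^{i\lambda\Phi}$. We estimate the two terms in Lemma \ref{correlation}.

{\it Step 1: $\varrho(G)^2\le C\lambda^{1-\nu}$.} For fixed $z$ and $\eta\in\RR^\nu$,
$$\Big|\int G(y,z)e^{-i\eta\cdot y}dy\Big|^2\le\int\Big|\int\chi(y+h,z)\chi(y,z)e^{i\lambda[\Phi(y+h,z)-\Phi(y,z)]}dy\Big|\,dh .$$
The phase $[\Phi(y+h,z)-\Phi(y,z)]/|h|$ has uniformly bounded derivatives in $y$, and its gradient is bounded below by (\ref{nondegenerate}). Repeated integration by parts bounds the inner integral by $C(1+\lambda|h|)^{-\nu-1}$. Integrating in $h$, taking the square root and integrating in $z$, we get $|\widehat G(\xi)|\le C\lambda^{-\nu/2}$ for all $\xi$. For $|\xi|\ge4\lambda$, integration by parts also gives $|\widehat G(\xi)|\le C|\xi|^{-d}$.

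Let $R_\theta(t)$ be the integral of $G$ over the hyperplane $\theta\cdot x=t$. Its Fourier transform is $s\mapsto\widehat G(s\theta)$, so Plancherel's theorem yields $\int|R_\theta|^2\le C\lambda^{1-\nu}$ uniformly in $\theta\in\Sp$. For $v(x)=u(\theta\cdot x)$, the product $\langle G,v\rangle$ is a fixed multiple of $\int_{-1/2}^{1/2}R_\theta\overline u$, and $\int_{-1/2}^{1/2}|u|^2\le C\|v\|^2$. This proves the claim.

{\it Step 2: $\dist(G,{\mathcal W}_{\lambda/4})\to0$ as $\lambda\to\infty$.} Consider the formally symmetric operators
$${\mathcal L}=-\Delta+(x\cdot\nabla)^2+d\,x\cdot\nabla,\qquad{\mathcal M}=-\sum_{i<k}(x_i\partial_k-x_k\partial_i)^2 .$$
The Gegenbauer equation gives ${\mathcal L}C_{n,\theta}=n(n+d)C_{n,\theta}$, so ${\mathcal L}=n(n+d)$ on ${\mathcal V}_n$. Let ${\mathcal V}_{n,l}$ consist of the elements of ${\mathcal V}_n$ whose restrictions to $\Sp$ are spherical harmonics of degree $l$. By Lemma \ref{ball}(a), these spaces form an orthogonal decomposition of $L_2(\BB)$. The operator ${\mathcal M}$ preserves ${\mathcal V}_n$ by rotation invariance, and it restricts to minus the Laplacian of $\Sp$. So ${\mathcal M}=l(l+d-2)$ on ${\mathcal V}_{n,l}$.

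For each fixed $k\in\NN$, direct differentiation gives
$$(\lambda^{-2}{\mathcal L}-1)^kG=b_1^kG+O(\lambda^{-1}),\qquad(\lambda^{-2}{\mathcal M})^kG=b_2^kG+O(\lambda^{-1})$$
uniformly on $\BB$. Both functions thus have norm at most $100^{-k}+O(\lambda^{-1})$. Since $G$ vanishes near $\Sp$, integration by parts shows that the operators act on its expansion term by term. Hence the sum of the components of $G$ in those ${\mathcal V}_{n,l}$ for which
$$|\lambda^{-2}n(n+d)-1|>\tfrac1{25}\qquad\hbox{or}\qquad\lambda^{-2}l(l+d-2)>\tfrac1{25}$$
has norm at most $2\cdot4^{-k}+O(\lambda^{-1})$. As $k$ is arbitrary, this norm tends to zero. For large $\lambda$ all remaining indices satisfy $0.9\lambda\le n\le1.1\lambda$ and $l\le\lambda/5\le n-\lambda/2$, so that ${\mathcal V}_{n,l}\subset{\mathcal W}_{\lambda/4}$.

{\it Step 3.} Let $8\delta=\langle\chi,1\rangle$. By the bound on $\widehat G(0)$ in Step 1, applied with $2\lambda$,
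$$\langle\cos(\lambda\Phi),G\rangle=4\delta+\tfrac12\langle1,\chi e^{2i\lambda\Phi}\rangle\to4\delta .$$
Suppose $\|\cos(\lambda\Phi)-g\|<\delta$ and $\lambda$ is large. Then $\|g\|\le2$ and $|\langle g,G\rangle|\ge2\delta$. Lemma \ref{correlation} and the first two steps give $\delta\le C(N\lambda^{1-\nu})^{1/2}+o(1)$. This is impossible when $N\le c\lambda^{\nu-1}$ with $c$ small and $\lambda$ large.
\end{proof}

\subsection{Counting derivatives of powers}

\begin{lemma}\label{translates}
For every nonconstant complex polynomial $Q$ we have $\dim{\mathcal D}(Q^n)\ge cn^{\nu(Q)}$.
\end{lemma}

\begin{proof}
Choose $x_0\in\CC^d$ with $Q(x_0)\ne0$ at which $[\nabla^2Q\,|\,\nabla Q]$ has rank $\nu$ and
$$H=\nabla^2\log Q=Q^{-1}\nabla^2Q-Q^{-2}\nabla Q\,\nabla Q^T$$
has its maximal rank. We claim that $\rank H(x_0)\ge\nu$.

By the constant rank theorem, $\nabla\log Q$ maps a neighbourhood of $x_0$ onto a manifold, and its fibre through $x_0$ is a manifold with tangent spaces $\ker H(x)$. Since $H$ is symmetric, $\ker H(x)$ is the annihilator of the tangent space of the image, so it is constant along the fibre. Thus for $v\in\ker H(x_0)$ the fibre contains $x_0+tv$ for small $t$. It follows that $Q(x_0+tv)=Q(x_0)e^{\kappa t}$ with $\kappa=v\cdot\nabla\log Q(x_0)$. The left side is a polynomial in $t$, so $\kappa=0$. Hence $v\cdot\nabla Q(x_0)=0$, and then $\nabla^2Q(x_0)v=0$. These conditions define a space of dimension $d-\nu$, which proves the claim.

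Identify $\CC^\nu$ with a subspace on which the bilinear form $H(x_0)$ is nondegenerate. For $z\in\CC^\nu$ near $0$, write
$$Q(x_0+z)=Q(x_0)\,e^{\mu\cdot z+\Psi(z)},$$
where $\Psi$ is holomorphic, $\nabla\Psi(0)=0$ and $\nabla^2\Psi(0)$ is invertible. Choose $\rho,\Lambda>0$ such that
$$|\Psi(z')-\Psi(z)-\nabla\Psi(z)\cdot(z'-z)|\le\Lambda|z'-z|^2,\qquad|z|,|z'|<\rho .$$
By the inverse function theorem there is $0<\delta<\rho/4$ such that, for $|z|\le\delta$, the equation $\nabla\Psi(\zeta)=4\Lambda\overline z$ has a solution with $|\zeta|<\rho/2$.

Let $\{z_a\}$ be the points of the lattice $Rn^{-1/2}(\ZZ+i\ZZ)^\nu$ with $|z_a|\le\delta$, where $R$ is fixed below. There are at least $cn^\nu$ of them. Let $\zeta_a$ be the corresponding solutions and $y_a=\zeta_a-z_a$. Expanding $\Psi$ at $\zeta_b$ and using
$$|z_a|^2=|z_b|^2+2\,{\rm Re}\big(\overline{z_b}\cdot(z_a-z_b)\big)+|z_a-z_b|^2,$$
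we find
$${\rm Re}\,\Psi(z_a+y_b)-2\Lambda|z_a|^2\le{\rm Re}\,\Psi(\zeta_b)-2\Lambda|z_b|^2-\Lambda|z_a-z_b|^2,$$
with equality for $a=b$. So after multiplying its rows and columns by nonzero numbers, the matrix $\big(Q(x_0+z_a+y_b)^n\big)_{a,b}$ has diagonal entries $1$ and other entries of modulus at most $e^{-n\Lambda|z_a-z_b|^2}$. For a large $R$ independent of $n$ it is strictly diagonally dominant, hence invertible. The translates $Q^n(\cdot+y_b)$ are therefore linearly independent, and they belong to ${\mathcal D}(Q^n)$ by Taylor's formula.
\end{proof}

\section{Deriving the Exact Orders}\label{secfinal}

We now combine the construction with the lower bounds.

\begin{proof}[Proof of Theorem \ref{powers}]
A ridge polynomial of degree at most $qn$ and its derivatives span a space of dimension at most $qn+1$. Also, $\dim{\mathcal D}(F)$ is the rank of a matrix that depends linearly on $F$, so it cannot increase in a limit. Hence, if $Q^n$ is a limit of sums of $N$ ridge polynomials of degree at most $qn$, Lemma \ref{translates} gives
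\begin{equation}\label{sandwich}
cn^\nu\le\dim{\mathcal D}(Q^n)\le N(qn+1).
\end{equation}
By Lemma \ref{construction} we can take $N\le Cn^{\nu-1}$. This proves (a) and the upper bound in (c). Taking homogeneous parts of degree $qn$ gives the upper bound in (b), and (\ref{sandwich}) gives the lower bound in (b).

Finally, suppose $Q^n$ is in the closure of ${\mathcal S}_N$. Project orthogonally in $L_2(\BB)$ onto the polynomials of degree at most $qn$. By Lemma \ref{ball}(b), this maps ridge functions to ridge polynomials, and it fixes $Q^n$. So (\ref{sandwich}) applies and gives the lower bound in (c).
\end{proof}

The remaining proofs use the following observation.

\begin{lemma}\label{linear}
Let $Q$ be a real feature map and $V\subset\RR^d$ a subspace of dimension $\nu$. If every polynomial vanishing on $\Gamma_Q$ vanishes on $V$, then $Q$ is a polynomial map in $\nu$ linear forms.
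\end{lemma}

\begin{proof}
The prime ideal $I$ is contained in the prime ideal of $V$, and both quotient rings have dimension $\nu$. So the ideals are equal and $\Gamma_Q\subset V$. Thus $Q$ is constant along $V^\perp$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
If $\nu=1$, apply Lemma \ref{linear} to a line through $0$ in $\Gamma_Q$. Assume from now on that $\nu\ge2$. It suffices to prove the upper bounds for $p=\infty$ and the lower bounds for $p=2$.

By the theorems of Jackson and Bernstein \cite{Timan}, a profile $f$ can be approximated uniformly on $K$ by a polynomial $f_n$ of degree at most $n$, with error $Cn^{-r}$ for the first class and $Ce^{-cn}$ for the second. By Lemma \ref{construction}, $f_n\circ Q$ lies in the closure of ${\mathcal S}_N$ once $N\ge Cn^{\nu-1}$. Taking the largest such $n$ proves both upper bounds for large $N$. For bounded $N$ the zero function suffices.

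For the lower bounds we first find a phase whose Hessian has rank at least $\nu$. Let $(x_1,\tau)$ attain the maximum in (\ref{nu}), and write the matrix there as $[H\,|\,B]$. If $(H+iBB^T)v=0$ with $v\in\CC^d$, multiplying by $\overline v^{\,T}$ and taking the imaginary part gives $B^Tv=0$, and then $Hv=0$. So $H+tBB^T$ has rank $\nu$ at $t=i$, and therefore also for some real $t$. For this $t$ put
$$\phi(u)=\tau\cdot u+\frac t2\sum_{i=1}^m\big(u_i-Q_i(x_1)\big)^2 .$$
The Hessian of $\phi\circ Q$ at $x_1$ is $H+tBB^T$. Since $\phi\circ Q$ is a polynomial, it has nonzero gradient and a Hessian of rank at least $\nu$ on a dense open set. Choose $x_0$ in this set and $\rho>0$ with $x_0+\rho\BB\subset\BB$. After multiplying $\phi$ by a constant, $\Phi(x)=\phi(Q(x_0+\rho x))$ satisfies the hypotheses of Lemma \ref{oscillating}.

Given $N$, choose $\lambda\in4\NN$ as in that lemma with $\lambda\asymp N^{1/(\nu-1)}$. Affine changes of variables preserve ${\mathcal S}_N$, so
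$$\inf_{g\in{\mathcal S}_N}\|\cos(\lambda\,\phi\circ Q)-g\|_{L_2(\BB)}\ge\rho^{d/2}\delta .$$
We have $\|\cos(\lambda\phi)\|_{C^r(K)}\le C\lambda^r$ and $|\cos(\lambda\phi)|\le e^{C\lambda}$ on $U$. Dividing by these bounds gives elements of ${\mathcal F}^r_Q$ and ${\mathcal F}^\omega_Q$, and proves the lower bounds in (\ref{ratesmooth}) and (\ref{rateanalytic}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{separation}]
If $Q$ is a polynomial in at most two linear forms, then $\Gamma_Q$ lies in a plane and $\nu\le2$. By Theorem \ref{rates} it remains to prove the converse. Lemma \ref{linear} covers $\nu=1$, and the case $d=2$ is trivial. So let $\nu=2$ and $d\ge3$.

Let $X$ be a connected component of the level set of a regular value of $Q$. It is a smooth hypersurface, closed in $\RR^d$ and hence complete. The differential of its Gauss map $\nabla Q/|\nabla Q|$ is obtained by projecting $\nabla^2Q/|\nabla Q|$ onto $\nabla Q^\perp$, so it has rank at most $\nu-1=1$. The theorem of Hartman and Nirenberg \cite{HN} states that a complete connected hypersurface of $\RR^d$ with this property is a cylinder over a curve in a two-dimensional subspace $V$.

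Suppose every such $X$ were a hyperplane. Being disjoint, these hyperplanes would be parallel. As $Q$ has finitely many critical values, $\nabla Q$ would have a fixed direction on a dense set, and $\nu$ would be $1$. So some $X$ is a cylinder over a curve that is not a line. Its normals give infinitely many lines through $0$ that lie in both $V$ and $\Gamma_Q$. Every polynomial vanishing on $\Gamma_Q$ therefore vanishes on $V$, and Lemma \ref{linear} shows that $Q$ is a polynomial in two linear forms.
\end{proof}

\end{document}
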